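\documentclass[a4paper,12pt]{article}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{axiom}{Axiom}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Att}{\operatorname{Att}}

\title{Stochastic Choice, Invariance to Units, and the Limits of Attention to Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We ask which attributes a decision maker can weigh against each other when her choice probabilities are invariant to changes of origin and to a given group of changes of units. Alternatives are vectors of finitely many real attributes, and all statements concern almost every finite menu. Call two attributes incommensurable if an admissible change of units shrinks one and stretches the other. For every group of admissible changes, we prove that an invariant random utility model never attends to two incommensurable attributes at once, and that this is the only restriction on attention. The distribution of attention sets is uniquely identified from choice, and no continuity, monotonicity or Pareto condition is imposed. When each unit can be changed separately, as in rank-based and range-normalized models, the choice probabilities of every invariant random utility model are therefore additive across attributes. In that case we also prove a dichotomy: an invariant rule that is not additive either violates a Block--Marschak inequality, or defers choice with a probability that depends on the conflict between attributes.
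\end{abstract}

\newpage
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Goods are described by attributes, and attributes come in different units. A decision maker (DM) who knows how many dollars a day of waiting is worth to her can reduce price and delivery time to one number. Many behavioural models assume that she has no such exchange rate. She reads each attribute only against other values of the same attribute, through its rank (\citealp{stewart}) or its position in the range on offer (\citealp{soltani}). If those values come from the menu, her behaviour does not change when an attribute is shifted or multiplied by a positive constant. In this paper, we determine exactly which attributes such a DM can consider together while remaining consistent with random utility.

Our starting point is \citet{source}, who characterize two rules based on attribute rankings. Their Multiplicative Attention Rule (MAR) defers choice when attributes conflict. Their Additive Attention Rule (AAR) averages across attributes and produces a context effect. In both rules, limited attention is a premise, and an axiom prescribes the form of aggregation. We ask when limited attention and additive aggregation are \emph{forced}, and whether deferral and context effects could be avoided by a better functional form.

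Two examples show the kinds of invariance that we allow.
\begin{enumerate}
\item A consumer compares laptops by price, battery life and weight. The three units can be changed separately. We call her behaviour \emph{unit-free} if it is invariant to all such changes and to changes of origin. MAR and AAR are unit-free. So is every rule that first replaces attribute values by ranks, range-normalized values or standard scores within the menu.
\item A tenant compares flats by deposit (dollars), rent (dollars per month), floor area (square metres) and distance to a station (metres). Here the units are linked. For instance, the unit of length determines the unit of area, so fewer changes of units are admissible.
\end{enumerate}
Invariance is a substantive assumption: the numbers change while the DM's rule stays fixed. It excludes a DM whose tastes contain a fixed rate of exchange between dollars and days. The next example shows what can happen without such a rate.

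\begin{example}\label{eg:three}
There are two attributes, $a$ and $b$. Consider three unit-free rules.

(i) The DM chooses the alternative that is highest on both attributes, and defers if there is none. This is MAR with full attention. She makes a choice from $\{(1,1),(0,0)\}$ but defers at $\{(1,0),(0,1)\}$, although each attribute takes the same values in both menus.

(ii) The DM rescales each attribute to have range $[0,1]$ in the menu, and maximizes the resulting score $\hat x_a+2\hat x_b$. Let $x=(0,1)$, $y=(1,\frac34)$ and $z=(\frac12,0)$. She chooses $x$ from $\{x,y\}$ and $y$ from $\{x,y,z\}$.

(iii) The DM draws one attribute at random and maximizes it. This is a random utility model without deferral, but she never uses both attributes at once.
\end{example}

To describe attention without assuming a functional form, we first show that every origin-invariant rule satisfying the Block--Marschak inequalities has a unique representation of the following kind. A standard of comparison is drawn at random, and an alternative must survive an independent comparison with each rival under that standard. The \emph{attention set} is the set of attributes on which the standard depends. Attention may be correlated across attributes, as \citet{source} propose in their conclusion. Its distribution is identified without varying the attribute set.

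Our first main result (Theorem \ref{thm:rum}) characterizes the attention sets that are compatible with random utility, for an arbitrary group of changes of units. Two attributes are \emph{incommensurable} if some admissible change shrinks one and stretches the other. An invariant random utility model never attends to such a pair, and every distribution over the remaining attention sets does occur. The tenant can thus trade area against distance, but cannot trade deposit against rent. The laptop buyer attends to at most one attribute at a time, so her choice probabilities are sums of single-attribute terms.

Our second main result (Theorem \ref{thm:conflict}) concerns unit-free rules that satisfy the Block--Marschak inequalities for the alternatives in the menu, but may defer in any way. Such a rule is additive if and only if its deferral probability is unaffected by rearranging the values of an attribute among the alternatives. Hence Example \ref{eg:three} displays all the possibilities. Every unit-free rule has conflict-dependent deferral, violates a Block--Marschak inequality, or attends to at most one attribute at a time. We also show that, for unit-free rules satisfying those inequalities, monotonicity makes choice depend on ranks alone and excludes the Compromise Effect.

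The closest deterministic results come from social choice, with individuals in place of attributes. \citet{sen} extends Arrow's theorem to cardinal, non-comparable utilities, and \citet{kalai} obtain dictatorship under a cardinal form of independence. \citet{khmel} show that a continuous, weakly Paretian ordering with independent scales for different subgroups depends on only one subgroup. \citet{wilson} treats the ordinal problem without the Pareto principle. These theorems cannot be applied to the realizations of a random utility, because only the choice probabilities are assumed to be invariant. The answer also differs: randomization permits strictly monotone trade-offs between attributes, such as length and area, whose units change at different rates.

In probabilistic social choice, \citet{barbera}, \citet{mclennan} and \citet{pattanaik} derive subadditive or additive coalitional power, and in the last case random dictatorship, from ordinal independence and a Pareto condition. \citet{nandeibam} replaces the Pareto condition with non-imposition and monotonicity. These papers allow finitely many named alternatives, whereas we identify alternatives with points of a continuum. On the other hand, our rules may use cardinal information, choose dominated alternatives and defer. Both MAR and AAR can do the last two.

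Our methods draw on several sources. \citet{jacka} classify the random orderings of the integers that are invariant under all increasing maps. They apply de Finetti's theorem to comparisons with a fixed element, and our representation uses the same idea. See \citet{jahel} for invariant random orders on other countable structures. Our use of the adding-up constraint to eliminate cross effects is in the spirit of \citet{gibbard}, and Claim \ref{cl:default} is an instance of the argument of \citet{mautner}. The central steps here are a family of six-alternative menus that separates the scales of two attributes, and a uniform continuity estimate derived from transitivity.

Section \ref{sec:model} sets out the model, and Section \ref{sec:gar} gives the representation. Sections \ref{sec:rum} and \ref{sec:conflict} prove the two main theorems. Section \ref{sec:conc} concludes. Appendix A proves the representation lemma, and Appendix B shows that none of the axioms used to derive additivity can be dropped.

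\section{Model}\label{sec:model}

Let $A$ be a finite set of at least two attributes. An alternative is a point $x\in\R^A$, and $e_a$ is the unit vector of attribute $a$. A \emph{menu} is a finite non-empty set of alternatives, no two of which are tied on any attribute. Each attribute thus ranks a menu linearly. We write $S_a=\{y_a:y\in S\}$, and $x^*$ denotes the default alternative.

\begin{definition}[Stochastic Choice Rule (SCR)]
An SCR assigns a number $p(x,S)\ge0$ to every menu $S$ and $x\in S$, with
\[
p(x^*,S):=1-\sum_{x\in S}p(x,S)\ge0 .
\]
For each menu size, $p$ is a Borel function of the attribute values.
\end{definition}

Throughout, \emph{axioms and conclusions are required to hold for Lebesgue almost every menu of each size}. For rules that depend only on the attribute rankings, this is the same as requiring the axioms at every menu, since each pattern of rankings has positive measure.

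\begin{definition}[Random Utility Model (RUM)]
An SCR is a RUM if, for almost every menu $T$, there is a random linear order on $T\cup\{x^*\}$ such that $p(x,S)$ is the probability that $x$ ranks first in $S\cup\{x^*\}$, for all $x\in S\subseteq T$.
\end{definition}

A \emph{rescaling} is a diagonal matrix $D$ with positive entries $(D_a)_{a\in A}$. The admissible changes of units form a group $\Lambda$ of rescalings.

\begin{definition}[Commensurability]
Attributes $a$ and $b$ are \emph{incommensurable} if $D_a<1<D_b$ for some $D\in\Lambda$. A set $B\subseteq A$ is \emph{commensurable} if it contains no incommensurable pair.
\end{definition}

For instance, let $\delta_a\in\R^k$ list the exponents of $k$ base units in the unit of $a$. Then $\Lambda$ consists of the rescalings $D_a=\exp(t\cdot\delta_a)$ with $t\in\R^k$. A pair $\{a,b\}$ is commensurable exactly when one of $\delta_a,\delta_b$ is zero or they are positive multiples of each other.

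\begin{definition}[Interaction and additivity]
Distinct attributes $a$ and $b$ \emph{interact} unless $p=f+g$ for some function $f$ that does not depend on the values of $a$ and some function $g$ that does not depend on the values of $b$. An SCR is \emph{additive} if $p(x,S)=\sum_{a\in A}p_a(x_a,S_a)$ for some functions $p_a$.
\end{definition}

These are properties of choice probabilities. In particular, $a$ and $b$ interact for a DM who maximizes $x_a+x_b$.

\section{The General Attention Rule}\label{sec:gar}

A \emph{standard} is a measurable function $u:\R^A\to[0,1]$, defined up to null sets. We read $u(y-x)$ as the probability that $x$ survives a comparison with $y$. The set $\U$ of standards is compact and metrizable in the weak$^*$ topology of $L^\infty$. We evaluate $u(h)$ as the upper limit of the averages of $u$ over the dyadic cubes containing $h$. This makes $u(h)$ jointly measurable in $(u,h)$.

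\begin{definition}[General Attention Rule (GAR)]
An SCR is a GAR if there is a finite Borel measure $\nu$ on $\U$ such that
\begin{equation}\label{eq:gar}
p(x,S)=\int_\U\ \prod_{y\in S\setminus\{x\}}u(y-x)\,d\nu(u).
\end{equation}
\end{definition}

The total mass of $\nu$ is $p(x,\{x\})\le1$. We use the following axioms.

\begin{axiom}[Origin Invariance (\textbf{OI})]
For every $c\in\R^A$, $p(x+c,S+c)=p(x,S)$.
\end{axiom}

\begin{axiom}[Unit Invariance (\textbf{UI})]
For every $D\in\Lambda$, $p(Dx,DS)=p(x,S)$.
\end{axiom}

An SCR is \emph{unit-free} if it satisfies \textbf{OI} and \textbf{UI} with $\Lambda$ the group of all rescalings.

\begin{axiom}[Block--Marschak (\textbf{BM})]
For $x\in S\subseteq T$,
\[
\sum_{S\subseteq S'\subseteq T}(-1)^{|S'\setminus S|}\,p(x,S')\ge0 .
\]
\end{axiom}

These are the inequalities of \citet{block}, imposed on the alternatives in the menu but not on the default. They include regularity. In a RUM, the sum is the probability that $x$ is ranked above $x^*$ and that the members of $T$ ranked below $x$ are exactly those of $S\setminus\{x\}$. Hence every RUM satisfies \textbf{BM}. For rules that never defer, the converse holds by \citet{falmagne}. With deferral, \textbf{BM} is weaker. It also holds when the DM draws an incomplete preference and defers unless one alternative beats all others, a random version of a procedure in \citet{gerasimou}.

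\subsection{Representation and Uniqueness of Parameters}

The following consequence of de Finetti's theorem is proved in Appendix A.

\begin{lemma}\label{lem:definetti}
For $n\ge0$, let $q_n:(\R^A)^n\to[0,1]$ be symmetric and measurable. Suppose that, for all $n$ and $I\subseteq\{1,\dots,n\}$,
\begin{equation}\label{eq:cm}
\sum_{I\subseteq J\subseteq\{1,\dots,n\}}(-1)^{|J\setminus I|}\,q_{|J|}\big((h_j)_{j\in J}\big)\ge0\quad\text{almost everywhere.}
\end{equation}
Then there is a unique finite Borel measure $\nu$ on $\U$ such that, for all $n$, $q_n(h_1,\dots,h_n)=\int\prod_{i}u(h_i)\,d\nu(u)$ almost everywhere.
\end{lemma}

\begin{proposition}\label{prop:gar}
An SCR satisfies \textbf{OI} and \textbf{BM} if and only if it is a GAR. The measure $\nu$ is unique. Under \textbf{UI}, it is preserved by the map $u\mapsto u\circ D$ for every $D\in\Lambda$.
\end{proposition}

\begin{proof}
By \textbf{OI} and Fubini's theorem, $p(x,\{x,x+h_1,\dots,x+h_n\})$ agrees almost everywhere with a symmetric function $q_n(h_1,\dots,h_n)$. \textbf{BM} is then condition \eqref{eq:cm}, so Lemma \ref{lem:definetti} gives existence and uniqueness. Conversely, a GAR satisfies \textbf{OI}, and its Block--Marschak sum equals
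\begin{equation}\label{eq:bm}
\int\prod_{y\in S\setminus\{x\}}u(y-x)\prod_{y\in T\setminus S}\big(1-u(y-x)\big)\,d\nu(u),
\end{equation}
which is non-negative. Under \textbf{UI}, the image of $\nu$ under $u\mapsto u\circ D$ also represents $p$, and so equals $\nu$.
\end{proof}

A \emph{box} is a product of non-empty bounded open intervals. Write $u[P]$ for the average of $u$ over a box $P$. An \emph{$a$-test} is a function
\[
F(u)=\big(u[P^+]-u[P^-]\big)^2,
\]
where $P^+$ and $P^-$ are boxes with rational endpoints that differ only in their $a$-th side.

\begin{definition}[Attention]
The \emph{attention set} $\Att(u)$ consists of the attributes $a$ such that $F(u)>0$ for some $a$-test $F$. The \emph{attention distribution} of a GAR is $\mu(B)=\nu\{u:\Att(u)=B\}$, for $B\subseteq A$.
\end{definition}

If $\Att(u)=B$, then $u[P]$ does not depend on the sides of $P$ outside $B$. Hence $u$ agrees almost everywhere with the function of $(h_a)_{a\in B}$ obtained by averaging its other coordinates over $(0,1)$. Thus $\Att(u)$ is the smallest set of attributes on which $u$ depends. Splitting \eqref{eq:gar} according to the attention set gives
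\begin{equation}\label{eq:split}
p=\sum_{B:\,\mu(B)>0}p_B,
\end{equation}
where $p_B\ge0$ depends only on the menu size and the values of the attributes in $B$.

By Proposition \ref{prop:gar}, $\mu$ is identified from choice. As an illustration, suppose that the DM draws a non-empty set $B$ from an arbitrary distribution, chooses the alternative that is highest on every attribute in $B$, and defers if there is none. Her standard is $u(h)=\one[h_a<0\text{ for all }a\in B]$, and $\mu$ is the distribution of $B$.

\subsection{Test Menus}\label{sec:test}

Both main proofs use the same menus. Fix a GAR and attributes $a\ne b$. Fix an $a$-test $F$ with boxes $P^\pm$, a $b$-test $G$ with boxes $Q^\pm$, and a box $P^0$ with rational endpoints. Put $H(u)=u[P^0]$. There are countably many such choices, and a standard with a non-empty attention set has a positive average on some rational box. Therefore:
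\begin{equation}\label{eq:criterion}
\begin{gathered}
\text{if $FGH=0$ $\nu$-almost everywhere for every such choice,}\\
\text{then $\mu(B)=0$ for all $B\supseteq\{a,b\}$.}
\end{gathered}
\end{equation}

Let $Y^+$ and $Y^-$ be uniform on $P^+$ and $P^-$. Couple them so that they agree outside attribute $a$, and so that $Y^+_a$, $Y^-_a$ and the common coordinates are independent. Couple $Z^\pm$, uniform on $Q^\pm$, in the same way with $b$ in place of $a$. Take independently two copies $Y_1^\pm,Y_2^\pm$ of the first pair, two copies $Z_1^\pm,Z_2^\pm$ of the second, a uniform point $R$ of $P^0$, and a uniform point $x$ of the unit cube.

Given rescalings $D,D'$ and signs $\sigma\in\{+,-\}^4$, the \emph{test menu} is
\[
S_\sigma=\{x,\ y_1^{\sigma_1},\ y_2^{\sigma_2},\ z_1^{\sigma_3},\ z_2^{\sigma_4},\ r\},
\]
where
\[
y_i^\pm=x+DY_i^\pm,\qquad z_i^\pm=x+D'Z_i^\pm,\qquad r=x+R .
\]
Each $S_\sigma$ has an absolutely continuous law, so identities that hold for almost every menu hold for it almost surely. For a bounded function $f$ of the six labelled alternatives, put
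\[
\Delta f=\E\sum_\sigma\sigma_1\sigma_2\sigma_3\sigma_4\,f(S_\sigma).
\]
By \eqref{eq:gar} and independence,
\begin{equation}\label{eq:centre}
\Delta p(x,S)=\int F(u\circ D)\,G(u\circ D')\,H(u)\,d\nu(u).
\end{equation}
If $w$ is a member of the menu other than $y_1$, only the factor $u(y_1-w)$ in the formula for $p(w,S_\sigma)$ depends on $\sigma_1$. All other factors lie in $[0,1]$, so
\begin{equation}\label{eq:boundy}
|\Delta p(w,S)|\le\sum_{\sigma_2,\sigma_3,\sigma_4}\E\int\big|u(y_1^+-w)-u(y_1^--w)\big|\,d\nu(u).
\end{equation}
Likewise, for a member $w$ other than $z_1$,
\begin{equation}\label{eq:boundz}
|\Delta p(w,S)|\le\sum_{\sigma_1,\sigma_2,\sigma_4}\E\int\big|u(z_1^+-w)-u(z_1^--w)\big|\,d\nu(u).
\end{equation}

A first use of these menus gives joint attention a direct behavioural meaning.

\begin{proposition}\label{prop:interact}
In a GAR, attributes $a$ and $b$ interact if and only if $\mu(B)>0$ for some $B\supseteq\{a,b\}$.
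\end{proposition}

\begin{proof}
If there is no such $B$, each term of \eqref{eq:split} ignores $a$ or ignores $b$. Conversely, suppose that $p=f+g$, where $f$ ignores $a$ and $g$ ignores $b$. The signed sum over $\sigma_1$ cancels $f$, and the signed sum over $\sigma_3$ cancels $g$. So $\Delta p(x,S)=0$. Now apply \eqref{eq:centre} with $D$ and $D'$ the identity, and then \eqref{eq:criterion}.
\end{proof}

We will also use Birkhoff's ergodic theorem in the following form. Suppose that $u\mapsto u\circ D$ preserves $\nu$, and let $F\ge0$ be bounded and measurable. Then, $\nu$-almost everywhere,
\begin{equation}\label{eq:birkhoff}
\frac1N\sum_{n=0}^{N-1}F(u\circ D^n)\longrightarrow F^D(u),\qquad\text{and } F^D(u)>0\text{ whenever }F(u)>0 .
\end{equation}
For the second assertion, recall that $F^D$ is the conditional expectation of $F$ given the invariant sets. Hence the integral of $F$ over $\{F^D=0\}$ is zero.

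\section{Random Utility and Commensurable Attributes}\label{sec:rum}

\begin{theorem}\label{thm:rum}
Let $\Lambda$ be any group of rescalings.
\begin{enumerate}
\item[(i)] If a RUM satisfies \textbf{OI} and \textbf{UI}, then $\mu(B)>0$ only for commensurable sets $B$. Consequently, incommensurable attributes do not interact, and $p$ is a sum of non-negative terms each of which depends only on the menu size and a commensurable set of attributes.
\item[(ii)] Every probability distribution on the commensurable sets is the attention distribution of a RUM that satisfies \textbf{OI} and \textbf{UI} and never defers.
\end{enumerate}
\end{theorem}

The idea behind part (i) is as follows. We place the alternatives $y_i$ much closer to $x$ on attribute $a$ than the $z_i$ are, and do the opposite on attribute $b$. A small move of $y_1$ along $a$ can matter to $x$, but hardly matters to the $z_i$. A small move of $z_1$ along $b$ can matter to $x$, but hardly matters to the $y_i$. So only the probability of $x$ can show a cross effect of the two moves. Since probabilities sum to one, that cross effect must tend to zero. On the other hand, \textbf{UI} and the ergodic theorem imply that any joint attention to $a$ and $b$ persists as the scales separate.

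The difficulty is to justify ``hardly matters'', since no continuity is assumed and the alternatives move arbitrarily far apart. This is where transitivity enters.

\subsection{Two Consequences of Random Utility}

\begin{claim}\label{cl:uniform}
Let $p$ be a RUM satisfying \textbf{OI}. For a box $P$ and $\eta\in\R^A$, put
\[
\omega_P(\eta)=\sup_{c\in\R^A}\int\frac1{|P|}\int_{P+c}|u(h+\eta)-u(h)|\,dh\,d\nu(u).
\]
Then $\omega_P(\eta)\to0$ as $\eta\to0$.
\end{claim}

\begin{proof}
Choose a box $Q$ that contains $P+\eta$ for all $|\eta|\le1$, and fix such an $\eta$. For $g\in L^1(Q)$, put
\[
\|g\|=\frac1{|Q|}\int_Q|g|,\qquad\Psi(g)=\frac1{|P|}\int_P|g(h+\eta)-g(h)|\,dh .
\]
Then $\Psi$ is a seminorm, $\Psi(1)=0$, and $\Psi(g)\le L\|g\|$ with $L=2|Q|/|P|$.

Fix $\varepsilon\in(0,1)$ and partition $Q$ into $M$ congruent cells. Draw $x_1,\dots,x_N$ independently and uniformly from $Q$. For a set $I$ of sample points, let $g_I$ be the function whose value on a cell is $M/N$ times the number of points of $I$ in that cell. If $I\subseteq J$, then $\|g_J-g_I\|=|J\setminus I|/N$. Write $g_{\rm all}$ for the function associated with the whole sample.

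For almost every $w\in\R^A$, the menu $T=\{w,x_1,\dots,x_N\}$ almost surely has a random order $\succ$ as in the definition of a RUM, and \eqref{eq:gar} holds on all its submenus. For $v\in T$, let $I(v)$ be the set of sample points ranked below $v$. Put $K=\lceil\varepsilon N\rceil$. Every realization of the order satisfies
\begin{equation}\label{eq:sandwich}
\one[w\succ x^*]\,\Psi(g_{I(w)})\le L\varepsilon+\Psi(g_{\rm all})+\frac1K\sum_{i=1}^N\one[x_i\succ x^*]\,\Psi(g_{I(x_i)}).
\end{equation}
To see this, suppose that $w\succ x^*$. If fewer than $K$ sample points rank above $w$, then $\|g_{\rm all}-g_{I(w)}\|\le\varepsilon$, and \eqref{eq:sandwich} follows. Otherwise, consider the $K$ sample points ranked immediately above $w$. By transitivity, each such point $x_i$ ranks above $x^*$, and $I(x_i)$ consists of $I(w)$ and at most $K-1$ further points. Thus $\Psi(g_{I(w)})\le L\varepsilon+\Psi(g_{I(x_i)})$. Averaging over these $K$ points gives \eqref{eq:sandwich}.

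Take expectations in \eqref{eq:sandwich}, first over the order and then over the sample. By \eqref{eq:bm}, the distribution of $I(v)$ on the event $v\succ x^*$ can be described without reference to the order: draw $u$ according to $\nu$, and include each sample point $x_j\ne v$ independently with probability $u(x_j-v)$. Given $u$ and $v$, the law of large numbers shows that $g_{I(v)}$ converges, as $N\to\infty$, to the function of cell averages of $u(\cdot-v)$. Also $g_{\rm all}\to1$ and $N/K\to1/\varepsilon$.

Let $N\to\infty$, and then let the diameter of the cells tend to zero. Cell averages converge in $L^1(Q)$, so bounded convergence gives
\[
\int\Psi\big(u(\cdot-w)\big)\,d\nu\le L\varepsilon+\frac1{\varepsilon|Q|}\int_Q\int\Psi\big(u(\cdot-v)\big)\,d\nu\,dv .
\]
The left side is continuous in $w$, so this holds for every $w$. Its supremum over $w$ is $\omega_P(\eta)$. Translation is continuous in $L^1_{\rm loc}$, so the double integral on the right tends to zero as $\eta\to0$, by bounded convergence. Hence $\limsup_{\eta\to0}\omega_P(\eta)\le L\varepsilon$. As $\varepsilon$ is arbitrary, the claim follows.
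\end{proof}

\begin{claim}\label{cl:default}
Let $p$ be a RUM satisfying \textbf{OI} and \textbf{UI}. There is a probability measure $\nu^*$ on $\U$ such that
\[
p(x^*,S)=\int\prod_{y\in S}u(y)\,d\nu^*(u).
\]
If $D_a<1$ for some $D\in\Lambda$, then $a\notin\Att(u)$ for $\nu^*$-almost every $u$.
\end{claim}

\begin{proof}
Put $q_0=1$ and $q_n(h_1,\dots,h_n)=p(x^*,\{h_1,\dots,h_n\})$. The sum in \eqref{eq:cm} is the probability that exactly the alternatives indexed by $I$ rank below $x^*$. Lemma \ref{lem:definetti} therefore gives $\nu^*$. By uniqueness, $\nu^*$ is preserved when standards are composed with a translation or with $D$.

For $\tau\in\R$, the set function
\[
C\longmapsto\int\int_C|u(y+\tau e_a)-u(y)|\,dy\,d\nu^*(u)
\]
is a translation-invariant, locally finite measure on $\R^A$. It thus equals $m(\tau)|C|$ for a constant $m(\tau)$. Invariance under $D$ and a change of variables give $m(\tau)=m(D_a\tau)$. Continuity of translation in $L^1_{\rm loc}$ gives $m(\tau)\to0$ as $\tau\to0$. Hence $m(\tau)=\lim_n m(D_a^n\tau)=0$. So almost every $u$ is invariant under all rational translations along $e_a$, which implies that $a\notin\Att(u)$.
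\end{proof}

\subsection{Proof of Theorem \ref{thm:rum}}

\begin{proof}[Proof of part (i)]
Let $D\in\Lambda$ satisfy $D_a<1<D_b$. Fix $F,G,H$ as in Section \ref{sec:test}, and use the test menus whose two rescalings are $D^n$ and the identity. Since $\Delta1=0$,
\begin{equation}\label{eq:addup}
\Delta p(x,S)=-\Delta p(x^*,S)-\sum_{w\in\{y_1,y_2,z_1,z_2,r\}}\Delta p(w,S).
\end{equation}
We show that the right side tends to zero as $n\to\infty$.

\emph{The default.} Use the formula of Claim \ref{cl:default}. Given $x$ and $u$, the expectation defining $\Delta p(x^*,S)$ is a product, and one of its factors is $u[x+D^nP^+]-u[x+D^nP^-]$. This factor vanishes when $a\notin\Att(u)$. Hence $\Delta p(x^*,S)=0$.

\emph{The alternatives $w\in\{z_1,z_2,r\}$.} Fix $\sigma_2,\sigma_3,\sigma_4$. Then $x-w$ is uniform on a box $P$ that does not depend on $n$, and it is independent of $Y_1^\pm$. Given $Y_1^\pm$, the point $y_1^--w$ is therefore uniform on a translate of $P$. Moreover,
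\[
y_1^+-y_1^-=D_a^n\,(Y_1^+-Y_1^-),
\]
because $Y_1^+$ and $Y_1^-$ differ only on $a$. The corresponding term of \eqref{eq:boundy} is thus at most $\E\,\omega_P\big(D_a^n(Y_1^+-Y_1^-)\big)$. This tends to zero by Claim \ref{cl:uniform}, since $D_a<1$.

\emph{The alternatives $w\in\{y_1,y_2\}$.} Let $w=y_i^{\sigma_i}$. Since $u\mapsto u\circ D^{-n}$ preserves $\nu$, the corresponding term of \eqref{eq:boundz} equals
\[
\E\int\big|u(D^{-n}Z_1^+-Y_i^{\sigma_i})-u(D^{-n}Z_1^--Y_i^{\sigma_i})\big|\,d\nu(u).
\]
Conditioning on $Z_1^\pm$ bounds this by $\E\,\omega_{P}\big(D_b^{-n}(Z_1^+-Z_1^-)\big)$ with $P=-P^{\sigma_i}$. This tends to zero, since $D_b>1$.

By \eqref{eq:centre} and \eqref{eq:addup},
\[
\int F(u\circ D^n)\,G(u)\,H(u)\,d\nu(u)\longrightarrow0 .
\]
Averaging over $n$ and using \eqref{eq:birkhoff} gives $\int F^DGH\,d\nu=0$. The integrand is non-negative, and $F^D>0$ almost everywhere on $\{F>0\}$. So $FGH=0$ almost everywhere. By \eqref{eq:criterion}, $\mu(B)=0$ for every $B\supseteq\{a,b\}$. The remaining assertions follow from Proposition \ref{prop:interact} and \eqref{eq:split}.
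\end{proof}

\begin{proof}[Proof of part (ii)]
Mixing rules mixes their measures $\nu$ and preserves all the required properties. It therefore suffices to treat a single commensurable set $B$. Let $B_0$ consist of the $a\in B$ with $D_a=1$ for all $D\in\Lambda$, and let $B_1=B\setminus B_0$.

For $a,b\in B_1$, the group $\{(\log D_a,\log D_b):D\in\Lambda\}$ misses the open quadrant $(-\infty,0)\times(0,\infty)$. It cannot contain two linearly independent vectors, because a full lattice meets every open quadrant. It therefore lies on a line. This line is not an axis, since $a,b\in B_1$, and its slope is not negative, since the group misses the quadrant. Hence the functions $D\mapsto\log D_a$, for $a\in B_1$, are positive multiples of one another. We can thus write
\[
D_a=\lambda(D)^{\alpha_a}\qquad(a\in B_1,\ D\in\Lambda),
\]
with $\lambda(D)>0$ and constants $\alpha_a\in(0,1)$.

For $a\in B_1$, let $W_a:\R\to\R$ be independent two-sided stable subordinators of index $\alpha_a$, with $W_a(0)=0$ (see \citealp{bertoin}). Each $W_a$ is strictly increasing and unbounded in both directions. Its increments are stationary and have densities, and for $c>0$ the process $W_a(c\,\cdot)$ has the law of $c^{1/\alpha_a}W_a$. With $\theta$ independent and uniform on $(0,1)$, put
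\[
k(x)=\Big\lfloor\theta+\sum_{a\in B_0}x_a\Big\rfloor,\qquad v(x)=\sum_{a\in B_1}W_a(x_a).
\]
Rank alternatives by $k$, break ties by $v$, and break any remaining ties by independent uniform draws. Rank $x^*$ last.

This is a RUM that never defers. A translation preserves the joint law of the differences of $k$ and of $v$, so \textbf{OI} holds. For $D\in\Lambda$, we have $k\circ D=k$, and $v\circ D$ has the law of $\lambda(D)v$. So \textbf{UI} holds.

If $B_1\ne\emptyset$, ties in $v$ have probability zero, and \eqref{eq:gar} holds with the random standard
\[
u(h)=\one[k(h)<0]+\one[k(h)=0]\,\one[v(h)<0].
\]
If $B_1=\emptyset$, replace the last indicator by a single uniform random number. For $a\in B_0$, $u$ passes from $1$ to $0$ along every line parallel to $e_a$. For $a\in B_1$, it does so along every such line within $\{k=0\}$, a set of positive measure. No other attribute enters $u$. Hence $\Att(u)=B$ almost surely.
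\end{proof}

\subsection{Unit-Free Random Utility}

\begin{corollary}\label{cor:unitfree}
Every unit-free RUM is additive, and its deferral probability depends only on the size of the menu. Suppose, in addition, that it never defers, and never chooses from a pair an alternative that is lower on every attribute. Then the DM draws one attribute from a fixed distribution and maximizes it.
\end{corollary}

\begin{proof}
Any two attributes are incommensurable, so Theorem \ref{thm:rum} gives additivity. By Claim \ref{cl:default}, $\nu^*$-almost every $u$ is constant, which gives the statement on deferral. Under the additional assumptions, $\nu$ is a probability measure, and almost every $u$ equals $0$ on the positive orthant and $1$ on the negative orthant. Such a standard, depending on at most one attribute, is $\one[h_a<0]$ for some $a$.
\end{proof}

\begin{remark}
A unit-free RUM need not depend on ranks alone. Let the DM maximize $W(x_a)$, where $W$ is a two-sided Brownian motion. If three alternatives have $a$-values $0<t<1$, the first is chosen with probability $\frac14+\frac1{2\pi}\arcsin\sqrt t$.
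\end{remark}

\section{Conflict and Deferral}\label{sec:conflict}

Rule (i) of Example \ref{eg:three} is unit-free and satisfies \textbf{BM}, yet it attends to two attributes at once. It escapes Corollary \ref{cor:unitfree} through its use of the default. The next axiom identifies the feature responsible.

\begin{axiom}[Conflict Neutrality (\textbf{CN})]
If $S'$ is obtained from $S$ by exchanging the values of one attribute between two alternatives, then $p(x^*,S')=p(x^*,S)$.
\end{axiom}

Repeated exchanges turn any menu into one in which all attributes agree, without changing the values on offer. \textbf{CN} thus says that conflict between attributes has no effect on deferral. It excludes the kind of behaviour reported by \citet{tversky} and \citet{dhar}, and it holds for every rule that never defers.

\subsection{Axiomatic Characterization}

\begin{theorem}\label{thm:conflict}
Let $p$ be a unit-free SCR satisfying \textbf{BM}. The following are equivalent:
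\begin{enumerate}
\item[(i)] $p$ satisfies \textbf{CN};
\item[(ii)] $\mu(B)=0$ whenever $|B|\ge2$;
\item[(iii)] $p$ is additive.
\end{enumerate}
\end{theorem}

There need not be an underlying order now, so Claims \ref{cl:uniform} and \ref{cl:default} are unavailable. We avoid the first by shrinking the two attributes separately, which keeps the test menus bounded. We avoid the second by comparing each test menu with a rearrangement in which no alternative is close to both small moves.

\begin{proof}
(ii) implies (iii) by \eqref{eq:split}. If (iii) holds, then $\sum_{x\in S}p(x,S)$ depends only on the sets $S_a$, which gives (i).

Assume (i). Fix $a\ne b$ and $F,G,H$ as in Section \ref{sec:test}. Let $C$ halve attribute $a$, and let $C'$ halve attribute $b$, each leaving the other attributes unchanged. Use the test menus with $D=C^m$ and $D'=(C')^n$. Form $S'_\sigma$ from $S_\sigma$ by exchanging the $b$-values of $x$ and $r$. These two alternatives become
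\[
x'=x+R_be_b,\qquad r'=r-R_be_b .
\]
The law of $S'_\sigma$ is also absolutely continuous, and \eqref{eq:boundy} and \eqref{eq:boundz} hold for its members. By \textbf{CN},
\begin{equation}\label{eq:cn}
\Delta p(x,S)=\sum_{w\in S'}\Delta p(w,S')-\sum_{w\in S\setminus\{x\}}\Delta p(w,S).
\end{equation}
We show that each of the eleven terms on the right tends to zero as $\min(m,n)\to\infty$.

Let $w\in\{z_1,z_2,r,r'\}$, and fix $\sigma_2,\sigma_3,\sigma_4$. Let $Y^0$ be $Y_1^+$ with its $a$-coordinate replaced by zero, and put $\xi=Y^0-(w-x)$. Then
\[
y_1^\pm-w=\xi+2^{-m}(Y_1^\pm)_a\,e_a ,
\]
and $\xi$ is independent of the two numbers $(Y_1^\pm)_a$. The coordinate $\xi_a=-(w-x)_a$ is uniform on a fixed interval. Given $w-x$, the remaining coordinates of $\xi$ are uniform on a translate of a fixed box. Also, $w-x$ is bounded uniformly in $m$ and $n$. Hence there is a constant $K$, independent of $m$ and $n$, such that $|\xi|\le K$, the density of $\xi$ is at most $K$, and $|(Y_1^\pm)_a|\le K$. For each $u$, it follows that
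\[
\E\big|u(y_1^+-w)-u(y_1^--w)\big|\le2K\sup_{|\tau|\le K2^{-m}}\int_{|h|\le K}|u(h+\tau e_a)-u(h)|\,dh .
\]
The right side does not depend on $n$, is bounded uniformly in $u$, and tends to zero as $m\to\infty$. By \eqref{eq:boundy} and bounded convergence, the terms of \eqref{eq:cn} for these $w$ tend to zero as $m\to\infty$, uniformly in $n$.

For $w\in\{y_1,y_2,x'\}$, the coordinate $(w-x)_b$ is uniform on a fixed interval, and $w-x$ is independent of $Z_1^\pm$. The same argument, with $b$, $Z_1^\pm$ and \eqref{eq:boundz}, shows that these terms tend to zero as $n\to\infty$, uniformly in $m$.

By \eqref{eq:centre} and \eqref{eq:cn},
\[
\int F(u\circ C^m)\,G\big(u\circ(C')^n\big)\,H(u)\,d\nu(u)\longrightarrow0\quad\text{as }\min(m,n)\to\infty .
\]
These integrals are bounded, so their average over $0\le m,n<N$ also tends to zero. By \eqref{eq:birkhoff}, that average converges to $\int F^CG^{C'}H\,d\nu$. The positivity assertion in \eqref{eq:birkhoff} now gives $FGH=0$ almost everywhere. By \eqref{eq:criterion}, (ii) holds.
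\end{proof}

The rules of \citet{source} illustrate the two axioms. MAR with full attention satisfies \textbf{BM} and violates \textbf{CN}. AAR satisfies \textbf{CN} and violates \textbf{BM}. Indeed, if $\bar\gamma$ is its average attention parameter, an alternative that is last of three on every attribute has probability $\bar\gamma/6$. This rises to $\bar\gamma/5$ when a still worse alternative is added.

\subsection{Monotonicity and Ranks}

Both of those rules use only attribute rankings. Under one more axiom, this property can be derived.

\begin{axiom}[Monotonicity (\textbf{MON})]
Replacing $y\in S\setminus\{x\}$ by an alternative that is higher on every attribute does not raise the probability of $x$.
\end{axiom}

Let $V(x,a,S)=|\{y\in S:y_a\le x_a\}|$ be the rank score used in AAR.

\begin{proposition}\label{prop:ranks}
Let $p$ be unit-free and satisfy \textbf{BM} and \textbf{MON}. Then $\nu$-almost every standard is constant on each orthant, so $p$ depends only on the attribute rankings. If $p$ also satisfies \textbf{CN}, and in particular if it is a RUM, there are finite measures $\nu_a$ on $[0,1]^2$ such that
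\begin{equation}\label{eq:ranks}
p(x,S)=\sum_{a\in A}\int s^{\,V(x,a,S)-1}\,t^{\,|S|-V(x,a,S)}\,d\nu_a(s,t).
\end{equation}
\end{proposition}

\begin{proof}
Consider boxes whose closures lie in one open orthant, and put $\kappa(P,Q)=\int u[P]\,u[Q]\,d\nu$. This is the average probability of $x$ against two rivals whose displacements from $x$ are uniform on $P$ and $Q$.

Given four such boxes $P,Q,P',Q'$, there is a rescaling $D$ that puts $DP$ above $P'$ and $DQ$ above $Q'$ on every attribute: take $D_a$ large where the orthant is positive, and small where it is negative. By \textbf{UI} and two applications of \textbf{MON},
\[
\kappa(P,Q)=\kappa(DP,DQ)\le\kappa(P',Q').
\]
By symmetry, $\kappa$ is constant. Hence $\int(u[P]-u[Q])^2\,d\nu=0$. Taking all rational boxes shows that almost every $u$ is constant on the orthant.

Under \textbf{CN}, Theorem \ref{thm:conflict} shows that almost every $u$ equals some $s$ on $\{h_a<0\}$ and some $t$ on $\{h_a>0\}$, for some attribute $a$. Assign the constant standards to any one attribute. Then \eqref{eq:gar} becomes \eqref{eq:ranks}. Finally, a unit-free RUM satisfies \textbf{CN} by Corollary \ref{cor:unitfree}.
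\end{proof}

Thus every monotone unit-free RUM shares the structure of AAR: it adds up rank scores across attributes. Its scores, however, are mixtures of geometric sequences.

\subsection{The Attraction and Compromise Effects}

Let $A=\{a,b\}$. \citet{source} ask which rules accommodate both the Attraction Effect (\citealp{huber}) and the Compromise Effect (\citealp{simonson}). We use their definitions: the first is a reversal in the ordering of two choice probabilities when a decoy is added, and the second requires the middle alternative to be the most likely choice in the menu.

The first effect is compatible with all our axioms. Let the DM draw attribute $a$ or $b$ with probabilities $\gamma_a+\gamma_b=1$, and notice each alternative independently with probability $\frac12$, as in \citet{manzini}. She chooses the noticed alternative that is highest on the drawn attribute, and defers if she notices none. Suppose that $x_a>z_a>y_a$ and $y_b>x_b>z_b$. Then $x$ has probability $\gamma_a/2+\gamma_b/4$ with or without $z$. Adding $z$ lowers the probability of $y$ from $\gamma_a/4+\gamma_b/2$ to $\gamma_a/8+\gamma_b/2$. The ordering of $x$ and $y$ reverses when $\frac23\gamma_b<\gamma_a<\gamma_b$.

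The second effect is impossible for a unit-free rule satisfying \textbf{BM} and \textbf{MON}, however attention is correlated and however the DM defers. Suppose that $x_a>z_a>y_a$ and $y_b>z_b>x_b$. By Proposition \ref{prop:ranks}, a standard takes a constant value $s$ on $\{h_a<0<h_b\}$ and a constant value $t$ on $\{h_b<0<h_a\}$. With $S=\{x,y,z\}$,
\[
p(z,S)^2=\Big(\int st\,d\nu\Big)^2\le\int s^2\,d\nu\int t^2\,d\nu=p(x,S)\,p(y,S).
\]
A monotone rank-based rule that produces both effects must therefore violate \textbf{BM}.

\section{Conclusion}\label{sec:conc}

Limited attention to attributes is usually explained by cognitive cost. We have shown that it also follows from consistency. If choice is a RUM and is invariant to changes of origin and to a group of changes of units, then the sets of attributes that can receive joint attention are exactly the commensurable ones. A unit-free DM who combines attributes must violate a Block--Marschak inequality or let conflict affect her deferral.

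The arguments use menus of every size from a continuum of alternatives, and they say nothing about null sets of menus, such as those with ties. Two questions remain open. One is how large the violation of \textbf{BM} or \textbf{CN} must be on menus of bounded size and bounded ratios of attribute differences. The other is whether Theorem \ref{thm:rum}(i) holds for every group $\Lambda$ when random utility is weakened to \textbf{BM} and \textbf{CN}.

\section{Appendix A}

\subsection{Proof of Lemma \ref{lem:definetti}}

We use de Finetti's theorem: an infinite exchangeable sequence in a standard Borel space is conditionally i.i.d.\ given a random probability measure (\citealp{kallenberg}, Theorem 1.1).

\begin{proof}
Condition \eqref{eq:cm} with $I=\{1,\dots,n-1\}$ gives $q_n\le q_{n-1}$ almost everywhere. If $q_0=0$, the zero measure is therefore the unique solution. Otherwise, divide by $q_0$ and assume that $q_0=1$.

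Let $\pi$ be the standard Gaussian measure on $\R^A$. Draw $h_1,\dots,h_n$ independently from $\pi$. Then draw a set $I\subseteq\{1,\dots,n\}$ with probability equal to the sum in \eqref{eq:cm}, and put $\zeta_i=\one[i\in I]$. By M\"obius inversion, these probabilities sum to one, and for every $J\subseteq\{1,\dots,n\}$,
\[
\Pr\big(\zeta_j=1\text{ for all }j\in J\mid h_1,\dots,h_n\big)=q_{|J|}\big((h_j)_{j\in J}\big).
\]
These identities determine the law of $(h_i,\zeta_i)_{i\le n}$. The laws are therefore exchangeable and consistent in $n$, and they define an infinite exchangeable sequence in $\R^A\times\{0,1\}$.

Let $\rho$ be the random measure given by de Finetti's theorem. The $h_i$ are i.i.d.\ with law $\pi$, so the law of large numbers shows that the first marginal of $\rho$ is almost surely $\pi$. Hence $\rho(\cdot\times\{1\})$ has a density $u\in\U$ with respect to $\pi$. Let $\nu$ be the law of $u$. For bounded measurable $f_1,\dots,f_n$,
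\[
\int q_n(h)\prod_if_i(h_i)\,d\pi^n(h)=\E\prod_if_i(h_i)\,\zeta_i=\int\prod_i\Big(\int f_i\,u\,d\pi\Big)\,d\nu(u).
\]
By Fubini's theorem, this gives the required identity almost everywhere.

The functions $u\mapsto\int fu\,d\pi$ are continuous on the compact space $\U$ and separate its points. For any representing measure, the $q_n$ determine the integrals of all polynomials in these functions. Uniqueness follows from the Stone--Weierstrass theorem.
\end{proof}

\section{Appendix B}

\subsection{Independence of the Axioms}

Let $A=\{a,b\}$, and let $\Lambda$ be the group of all rescalings. By Theorem \ref{thm:conflict}, \textbf{OI}, \textbf{UI}, \textbf{BM} and \textbf{CN} imply additivity. Each of the following rules satisfies three of these axioms.

\begin{enumerate}
\item \emph{All except} \textbf{OI}. The DM maximizes $|x_ax_b|$ and never defers. This is a RUM, and a rescaling multiplies all utilities by the same positive number.
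\item \emph{All except} \textbf{UI}. The DM maximizes $x_a+x_b$ and never defers. This is a RUM, and a translation adds the same number to all utilities.
\item \emph{All except} \textbf{BM}. Take rule (ii) of Example \ref{eg:three}, with the sole alternative chosen from a singleton menu and ties broken uniformly. It is unit-free and never defers.
\item \emph{All except} \textbf{CN}. Take rule (i) of Example \ref{eg:three}. It is the unit-free GAR with the single standard $\one[h_a<0,\ h_b<0]$.
\end{enumerate}

None of these rules is additive. On menus of three alternatives, each takes only the values $0$ and $1$ almost everywhere, and each depends on both attributes. A sum of a non-constant function of the $a$-values and a non-constant function of the $b$-values cannot be confined to two values almost everywhere. Each rule therefore violates the remaining axiom, and none of the four axioms can be dropped.

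\end{document}
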